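\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\newtheorem{assumption}{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\WF}{\mathrm{WF}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hC}{\widehat{C}}

\begin{document}
\title{Better Safe than Sorry: Any Policy for a Finite Metrical Task System Can Be Made Surely $(2n-1)$-Competitive at Constant Extra Expected Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Better Safe than Sorry}
\institute{}
\maketitle

\begin{abstract}
A provider that rents edge resources can run a policy tuned to its traffic or a policy with a worst-case guarantee. We study the price of having both. In every metrical task system with $n$ levels, any online policy can be converted into a randomized policy that is $(2n-1)$-competitive for \emph{every} outcome of its coins, and whose expected cost on every fixed request sequence exceeds that of the original by at most $\varepsilon$. The ratio $2n-1$ is optimal, $\varepsilon>0$ is arbitrary, and the additive constant in the competitive bound depends only on $n$, the diameter and $\varepsilon$. Hence one policy attains the optimal deterministic ratio surely and any attainable randomized ratio in expectation. For task systems with bounded costs, which include the two-level renting model of Madnaik, Moharir and Karamchandani, we give a conversion that surely stays within a factor $1+\eta$ of a given deterministic policy, and we show that $\eta=0$ can be impossible. For these systems we also convert deterministic policies deterministically. Under every arrival process, the regret against the optimal online policy then grows by a factor $O(1/\eta)$, plus a constant. This order is tight.
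\end{abstract}

\section{Introduction}
Latency-sensitive services rent computation at edge servers and adjust the amount as demand changes. Renting too much wastes money, renting too little sends requests to the cloud, and every adjustment has a price. Madnaik, Moharir and Karamchandani \cite{MMK} model this with two rental levels and ask for policies that do well under both adversarial and stochastic arrivals. Their policy, Better-Late-than-Never (BLTN), has a constant competitive ratio. On i.i.d.\ arrivals that favour one level, they bound its excess cost per slot by a quantity that is exponentially small in the switch cost but does not vanish with the horizon. For Gilbert--Elliott arrivals, their evidence comes from simulations.

A general question lies behind this work. Suppose that the provider already has a policy it likes. It may be optimal for a traffic model, it may learn from data, or it may follow forecasts. How much must the provider pay to add the best possible worst-case guarantee? We show that in metrical task systems the expected price is a constant, whatever the policy, the requests and the horizon.

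\subsection{Our Contributions}
We propose a policy called Better Safe than Sorry (BSTS), which uses a given policy $A$ as a black box. In a metrical task system with $n$ levels, every run of BSTS is $(2n-1)$-competitive, which matches the deterministic lower bound of \cite{BLS}. On every fixed sequence, its expected cost is at most that of $A$ plus an arbitrarily small constant (Theorem~\ref{thm:mts}). Every bound on the expected competitive ratio or regret of $A$ therefore carries over, up to that constant. The same holds with the optimal ratio $3$ for renting identical servers with convex costs (Corollary~\ref{cor:convex}).

The difficulty is that the optimal ratio leaves no slack. An adversary can force the classical $(2n-1)$-competitive policy to spend its entire allowance, so nothing is left to pay for trying $A$. Our main step is to show that a random choice between two work function rules is a favourable bet of arbitrarily small size, in every finite metric (Lemma~\ref{lem:pair}). Any positive reserve can then be rebuilt without ever being exhausted.

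For task systems with bounded costs, including the model of \cite{MMK}, BSTS surely costs at most $1+\eta$ times any chosen deterministic policy, again at constant extra expected cost (Theorem~\ref{thm:bounded}). A deterministic variant preserves the regret of a deterministic $A$ under all arrival processes at once, up to a factor $O(1/\eta)$ and a constant (Theorem~\ref{thm:det}). An instance of the model of \cite{MMK} shows that $\eta>0$ and the factor $1/\eta$ are both needed (Theorem~\ref{thm:lower}).

\subsection{Related Work}
BLTN descends from the RetroRenting policy \cite{NMK}, which has linear regret on i.i.d.\ arrivals \cite{PKM}. Both address special cases of task systems. In metrical task systems the optimal deterministic ratio is $2n-1$ \cite{BLS}, and the work function algorithm attains it \cite{BEY}. Randomization gives $O(\log^2 n)$ in expectation \cite{BCLL}, but does not help against an adaptive offline adversary \cite{BBKTW}. Coester and Tudose \cite{CT} learn near-optimal policies for i.i.d.\ and Markov requests. Such policies are natural choices for $A$.

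The closest work combines two policies unequally, with constant regret to one and larger regret to the other \cite{EKMW,KP,SNL}. Daniely and Mansour \cite{DM} extend this to switch costs. In expectation they lose $O(1)$ against one policy and $O(\sqrt{T\log T})$ against the other over $T$ slots. Zhang et al.\ \cite{ZHJL} obtain such bounds for convex costs on bounded convex domains, and Harada et al.\ \cite{HKS} combine a ratio of $2+\varepsilon$ with low regret for TCP acknowledgment. Christianson et al.\ \cite{CSW} lose a factor $1+\varepsilon$ against the given policy. They also show that without additive terms depending on the diameter, the worst-case ratio must be exponential in $1/\varepsilon$. Theorem~\ref{thm:mts} loses no factor and no growing term on either side, and its competitive bound holds surely.

Komm et al.\ \cite{KKKM} turn an expected ratio $\rho$ into a ratio $(1+\varepsilon)\rho$ with high probability. For paging, the marking algorithm \cite{FKLMSY} is surely $k$-competitive and within a factor two of the optimal randomized ratio. In one-shot ski rental, tail constraints conflict with the expected ratio \cite{DILMV}. Bruy\`ere et al.\ \cite{BFRR} combine sure and expected guarantees in finite games with a known stochastic model.

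Several of our ingredients are borrowed. The exponential mixing rule follows \cite{EKMW,KP,SNL,DM}, and falling back to a baseline when a budget runs low follows \cite{MNS,WSLS}. Theorem~\ref{thm:bounded} combines these two ideas. We also use the continuous-time reduction of \cite{BLS}, the work function potential in \cite{BEY}, the generalized work function rule (see \cite{Burley}), and proportional betting \cite{Kelly}.

\section{Setting}
A system has $n$ rental levels and starts at level $r_0$. In time-slot $t$ a request arrives. It determines a \emph{task} $f_t$, where $f_t(r)\in[0,\infty)$ is the rent and service cost of using level $r$ in that slot. A request may also carry side information, such as a forecast.

\subsection{Cost Model and Constraints}
Changing from level $r$ to $r'$ costs $d(r,r')\ge0$, with $d(r,r)=0$. A policy $P$ that uses levels $r_1,\dots,r_T$ pays
\[
C(P)=\sum_{t=1}^T\big(f_t(r_t)+d(r_{t-1},r_t)\big).
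\]
Each of our results uses one of the following two assumptions.

\begin{assumption}[Metrical task system]\label{as:mts}
We have $n\ge2$, and $d$ is a metric of diameter $D$. Any task may arrive. A policy sees $f_t$ before it chooses $r_t$.
\end{assumption}

\begin{assumption}[Bounded task system]\label{as:bounded}
Requests come from a prescribed set. All values of $f_t$ and $d$ lie in $[0,D]$ for some $D>0$, and $d$ need not be a metric. Either all policies choose $r_t$ before seeing request $t$, or all choose it afterwards.
\end{assumption}

\begin{remark}\label{rem:two}
The \emph{two-level model} of \cite{MMK} has levels $L$ and $H$, with rents $c_L<c_H$, capacities $\kappa_L<\kappa_H$ and switch costs $W_{LH},W_{HL}$. The level is chosen first. Then $X_t$ queries arrive, and $f_t(r)=c_r+(X_t-\kappa_r)^+$. Every policy pays $(X_t-\kappa_H)^+$, and removing this term gives Assumption~\ref{as:bounded}. Our upper bounds remain valid when it is added back.
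\end{remark}

\subsection{Performance metrics}
Let $\OPT$ be the least cost of any sequence of levels. A policy $P$ is \emph{surely $\rho$-competitive} if there is a constant $b$ such that $C(P)\le\rho\,\OPT+b$ for every finite request sequence and every outcome of its coins. Such a bound holds even when the requests react to the policy. The policy is \emph{$\rho$-competitive in expectation} if $\E C(P)\le\rho\,\OPT+b$ for every sequence fixed in advance.

An \emph{arrival process} $\pi$ is any distribution on request sequences of some length $T$, over a countable set of requests. We assume neither independence nor stationarity. The regret of $P$ is
\[
\Reg_\pi(P)=\E C(P)-\inf_{P'}\E C(P'),
\]
where $P'$ ranges over online policies that know $\pi$.

\emph{Goal}: Given an online policy $A$, construct an online policy $B$ that has a sure worst-case guarantee and costs almost no more than $A$ in expectation.

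\section{Policies}
\subsection{Better Safe than Sorry (BSTS)}
The policy $B$ simulates $A$ in the background and keeps a \emph{balance}
\[
Z_t=b+\Lambda_t-\hC_t(B).
\]
The \emph{allowance} $\Lambda_t$ depends only on the requests. The \emph{charge} $\hC_t$ is a bookkeeping version of the cost. Both are nondecreasing and start at zero. We choose them below so that $Z_t\ge0$ implies the desired worst-case bound.

Time is divided into rounds, and the \emph{gain} of a round is the change in $Z$. A round is \emph{due} as soon as the allowance has grown by at least $\ell$ since the round began, where $\ell\ge6D$ is a parameter. There are three kinds of round.
\begin{itemize}
\item[--] A \emph{follow round} copies $A$ until the round is due or the charge to $A$ in the round reaches a cap $\Gamma$.
\item[--] A \emph{safe round} runs a fallback rule until the round is due, and then rejoins $A$.
\item[--] A \emph{recovery} raises a low balance without risking a negative one, and then rejoins $A$. Its expected charge is at most a parameter $R\ge2\ell$.
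\end{itemize}
The remaining parameters are
\begin{equation}\label{eq:par}
\alpha=\frac{D}{4\ell},\quad \Gamma=\frac{3\ell}{\alpha},\quad K=\Gamma+\ell,\quad \theta=\frac{D}{2K^2},\quad q(z)=\frac{2R}{D}\,e^{\theta(K+D-z)}.
\end{equation}

\begin{algorithm}[H]
\caption{Better Safe than Sorry (BSTS)}
Input: a policy $A$ and an initial balance $b$\\
\While{requests keep arriving}{
 \uIf{$Z<K+D$}{play a recovery}
 \Else{play a safe round with probability $p=q(Z)/(1-\alpha+q(Z))$, and a follow round otherwise}
}
\end{algorithm}

\subsection{The Fallback for Bounded Task Systems}\label{sec:fb2}
Fix a deterministic online policy $G$, such as BLTN, and $\eta\in(0,1]$. Simulate $G$ from time $0$, and set
\[
\Lambda_t=(1+\eta)C_t(G),\qquad \ell=6D/\eta,\qquad R=2\ell,
\]
where $C_t$ denotes the cost up to time $t$. The charge to $A$ is its cost, and in a follow round $B$ is charged the same amount. In a safe round, $B$ copies $G$. It is charged the cost of $G$, a fee $D$ on entry and a fee $D$ on exit. The entry fee is waived at time $0$. A recovery is a single safe round.

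The \emph{deterministic variant} uses the same balance, with $b=0$. If $Z<2\ell+D$, it plays a safe round. Otherwise it plays a follow round, which now lasts until the costs of $A$ and $G$ in the round add up to at least $8D/\eta$.

\subsection{The Fallback for Metrical Task Systems}\label{sec:fb1}
Here $B$ is first defined in continuous time. During $[t-1,t]$ it pays service cost at rate $f_t(r)$ while at level $r$, and it may switch at any moment. The simulated policy $A$ switches at the start of each slot, after any round due at that instant has ended. The actual policy uses in slot $t$ a level that minimizes $f_t$ among those which the continuous path occupies for positive time in that slot. By the triangle inequality, it costs no more than the continuous path.

The \emph{work function} is given by $w_0(x)=d(r_0,x)$ and
\begin{equation}\label{eq:wf}
w_{t-1+\tau}(x)=\min_y\{w_{t-1}(y)+\tau f_t(y)+d(y,x)\},\qquad 0\le\tau\le1.
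\end{equation}
It is continuous and nondecreasing in time. It satisfies $|w_t(x)-w_t(y)|\le d(x,y)$ and $\min_xw_T(x)=\OPT$. Put $\Sigma_t=\sum_xw_t(x)$, and set
\[
\Lambda_t=2(\Sigma_t-\Sigma_0),\qquad \hC_t(P)=C_t(P)+w_t(\text{current level of }P),\qquad \ell=192D.
\]
A switch raises the charge by an amount between $0$ and $2D$.

For $0\le\delta\le1/2$, the rule $\WF(\delta)$ stays at its level $s$ until some $y\ne s$ satisfies
\[
w_t(s)-w_t(y)\ge(1-\delta)\,d(s,y).
\]
It then jumps to the first such $y$ in a fixed order, and repeats this if necessary. Each jump lowers the work function at the occupied level by at least half the least distance, so there are finitely many jumps in a slot. The rule $\WF(0)$ is the work function algorithm. With two levels it is a continuous-time form of BLTN.

A \emph{phase} is a period that ends as soon as $\Lambda$ has grown by $\ell$. A \emph{bet of size $\delta$} tosses a fair coin and runs either $\WF(0)$ or $\WF(\delta)$ for one phase. A safe round is one bet of size $1/2$. A recovery makes successive bets of size $Z/(4K)$, where $Z$ is the balance before the bet. It stops after the first bet that leaves the balance at least $3D$ above its value at the start of the recovery. In both cases $B$ then jumps to the level of $A$. We take
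\begin{equation}\label{eq:R}
R=2\ell\left(1+\frac{2\ln196}{\ln(1+3D/K)}\right).
\end{equation}

\subsection{An illustration}
Take two levels at distance $1$, and start at the first. Suppose that tasks of total cost $2$ arrive at the first level only. The rule $\WF(0)$ pays all of this and then switches, so its gain is $0$. The rule $\WF(\delta)$ leaves slightly earlier and gains $\delta$.

To punish the early switch, put cost $2-\delta$ on the first level and then cost $2-2\delta$ on the second. Now $\WF(\delta)$ switches twice and loses $2\delta$. But $\WF(0)$ never switches and gains $4-4\delta$. On both sequences the bet risks $O(\delta)$ and gains $\Omega(\delta)$ on average.

\section{Main Results and Discussion}
In Theorems~\ref{thm:mts} and~\ref{thm:bounded}, expectations are over the coins of the policies, for an arbitrary request sequence fixed in advance.

\begin{theorem}\label{thm:mts}
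There is an absolute constant $c$ such that the following hold under Assumption~\ref{as:mts}.
\begin{enumerate}
\item[(a)] For every online policy $A$, possibly randomized, and every $b\ge D$, the BSTS policy $B$ satisfies, on every request sequence,
\begin{align*}
C(B)&\le(2n-1)\OPT+2(n-1)D+b\quad\text{for every outcome of the coins},\\
\E C(B)&\le\E C(A)+cD\,e^{-b/(cD)}.
\end{align*}
\item[(b)] Let $n=2$, let $b\ge0$, and let $A$ never switch. If a policy $B$ always satisfies $C(B)\le3\,\OPT+b$, then $\E C(B)\ge C(A)+2^{-7-2b/D}D$ on some sequence.
\end{enumerate}
\end{theorem}

The ratio in part (a) cannot be lowered, because fixing the coins gives a deterministic policy, to which the lower bound of \cite{BLS} applies. Part (b) shows that exponential decay in $b$ is also the best possible in general. Our value of $c$ is very large, and we have not tried to optimize it. Two consequences follow at once by choosing $A$ and $b$.

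\begin{corollary}\label{cor:both}
Under Assumption~\ref{as:mts}:
\begin{enumerate}
\item[(a)] If some policy is $\rho$-competitive in expectation, then some policy is both $\rho$-competitive in expectation and surely $(2n-1)$-competitive.
\item[(b)] For every $A$ and $\varepsilon>0$, there is a surely $(2n-1)$-competitive $B$ such that $\Reg_\pi(B)\le\Reg_\pi(A)+\varepsilon$ for all arrival processes $\pi$ of all lengths.
\end{enumerate}
\end{corollary}

So the best guarantees against oblivious and against adaptive offline adversaries are compatible. Also, requiring the optimal sure ratio leaves the minimax regret of every class of arrival processes unchanged.

Structured tasks may permit a ratio below $2n-1$. For identical servers with convex costs, the optimal deterministic and randomized ratios are $3$ and $2$ \cite{AQ}. The next result gives one policy that attains both.

\begin{corollary}\label{cor:convex}
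Let the levels be $0,\dots,m$ with $d(r,r')=W|r-r'|$, and let each task be convex and seen before the level is chosen. For every $A$ and $\varepsilon>0$, there is a surely $3$-competitive $B$ with $\E C(B)\le\E C(A)+\varepsilon$ on every sequence.
\end{corollary}

For general bounded task systems we allow a small multiplicative loss in the worst-case bound.

\begin{theorem}\label{thm:bounded}
Under Assumption~\ref{as:bounded}, for every $\eta\in(0,1]$ there is $\gamma=O(D/\eta^5)$ with the following property. For every online policy $A$, every deterministic online policy $G$ and every $b\ge0$, the BSTS policy $B$ satisfies, on every request sequence,
\[
C(B)\le(1+\eta)C(G)+b\ \text{ surely},\qquad \E C(B)\le\E C(A)+\gamma e^{-b/\gamma}.
\]
\end{theorem}

The choice $b=0$ gives a ratio with no additive term, which is the metric used in \cite{MMK}. We can also treat the Gilbert--Elliott arrivals simulated there, in which $X_t$ is Poisson with a rate set by a hidden two-state Markov chain.

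\begin{corollary}\label{cor:ge}
In the two-level model, let $G$ be any deterministic online policy and let $\eta\in(0,1]$. There is a randomized policy $B$ with $C(B)\le(1+\eta)C(G)$ surely, whose regret over $T$ slots is $O(\sqrt{T\log T})$ under every Gilbert--Elliott process. It knows neither $T$ nor the parameters of the process. The implied constant depends on $\eta$, the costs and the two rates.
\end{corollary}

Without randomization, regret is still preserved up to a constant factor.

\begin{theorem}\label{thm:det}
Under Assumption~\ref{as:bounded}, let $A$ and $G$ be deterministic online policies and let $\eta\in(0,1]$. The deterministic variant $B$ satisfies $C(B)\le(1+\eta)C(G)$ on every sequence. For every arrival process $\pi$,
\[
\Reg_\pi(B)\le\frac{37}{\eta}\Reg_\pi(A)+\Big(\frac{24}{\eta}\Big)^3D.
\]
\end{theorem}

Here $B$ does not depend on $\pi$. Any regret rate that a deterministic learner achieves, on any class of processes, is therefore achieved up to constants by a deterministic policy with a nearly optimal competitive ratio. Our last result marks the limits of the two preceding theorems.

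\begin{theorem}\label{thm:lower}
Consider the two-level model with $\kappa_H=\kappa_L+1$, $c_L=0$, $c_H=1/4$, $W_{LH}=W_{HL}=1/8$ and $r_0=L$. The optimal deterministic competitive ratio is $3$, and it is attained. Let $A$ always rent level $H$.
\begin{enumerate}
\item[(a)] If $B$ is surely $3$-competitive, then $\E C(B)-C(A)$ is not bounded above over all request sequences.
\item[(b)] Let $\eta>0$, and let $B$ be deterministic and $3(1+\eta)$-competitive. If constants $\lambda,\gamma\ge0$ satisfy $\Reg_\pi(B)\le\lambda\Reg_\pi(A)+\gamma$ for all $\pi$, then $\lambda\ge2/(3\eta)$.
\end{enumerate}
\end{theorem}

Part (a) shows that the exact ratio in Theorem~\ref{thm:mts} cannot come from a combination rule that works for all task systems. In this instance every departure from the optimal rule risks a fixed amount, so small bets are not available.

\section{Conclusion}
In a finite metrical task system, the optimal worst-case guarantee can be added to any online policy at a constant expected price. One may therefore design a policy for the anticipated traffic alone and add the guarantee afterwards. In bounded task systems the same is true with any fixed slack in the ratio. Two problems remain open: to characterize the restricted task sets that need no slack, and to reduce the constants to practical values.

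\newpage
\appendix
\section*{Appendix}
\section{Proof Outlines}
\subsection{Proof Outline for Theorems~\ref{thm:mts} and~\ref{thm:bounded}}
A safe round loses to $A$ when $A$ does well, which is also when a follow round would raise the balance. The probability $p$ makes these two effects nearly cancel in an exponential potential. The expected gain of a safe round pays for the remainder (Lemma~\ref{lem:rounds}).

For Theorem~\ref{thm:bounded}, this gain comes from the factor $1+\eta$. For Theorem~\ref{thm:mts}, it comes from comparing $\WF(0)$ with $\WF(\delta)$. Once the two rules separate, the work function must grow before they can meet again. While they are apart, each unit of growth is a gain for at least one of them (Lemma~\ref{lem:pair}). Bets proportional to the balance then increase its expected logarithm (Lemma~\ref{lem:rec}).

\subsection{Proof Outline for Theorems~\ref{thm:det} and~\ref{thm:lower}}
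If $A$ is predictably worse than $G$ in a round, then a policy that knows the arrival process can improve on $A$ there. The regret of $A$ pays for such rounds, and in all other rounds the balance drifts upward. For the lower bounds, an adversary alternates busy and idle slots, and repeats a slot whenever the policy anticipates the alternation.

\section{Proofs}
\subsection{Analysis of the Rounds}
Fix the request sequence and the coins of $A$, so that only the coins of $B$ are random. A round is \emph{interrupted} if the sequence ends before the round does, and \emph{completed} otherwise. When comparing $B$ with $A$, we also charge an interrupted safe round or recovery for rejoining $A$. Expectations for a round are conditional on the earlier rounds. We will verify the following properties for both fallbacks.
\begin{enumerate}
\item[(P1)] The allowance grows by at most $2\ell$ until a round is due. The charge to $A$ has no jump larger than $\ell$. In a follow round, $A$ and $B$ are charged equally.
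\item[(P2)] A safe round has charge at most $2\ell$. If the sequence is long enough to complete it, its expected gain is at least $D$.
\item[(P3)] A recovery that starts at time $0$, or with balance at least $D$, keeps $Z\ge0$ and has expected charge at most $R$. If it is completed, its gain is at least $D$.
\item[(P4)] At the end of the sequence, $C(B)-C(A)\le\hC(B)-\hC(A)$.
\end{enumerate}

\begin{lemma}\label{lem:rounds}
Under (P1)--(P4), $Z\ge0$ at all times, and $\E C(B)\le C(A)+\gamma e^{-b/\gamma}$ with $\gamma=2eR/(D\theta)$.
\end{lemma}

\begin{proof}
A follow round or safe round starts with $Z\ge K+D$ and has charge at most $K$. Together with (P3), this shows that $Z\ge0$ always and that $Z\ge D$ after every completed round.

Let $\Psi=q(Z)/\theta$ at the start of each round, and let $\Psi=0$ at the end of the sequence. We show that no round increases
\[
U=\hC(B)-\hC(A)+\Psi
\]
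in expectation. Write $q$ for $q(Z)$ at the start of the round.

In a recovery, $q\ge2R/D$. The potential $\Psi$ falls by at least $(q/\theta)(1-e^{-\theta D})\ge qD/2\ge R$, which covers the expected charge.

Now let $Z\ge K+D$. We have $e^{-x}\le1-x+x^2$ for $|x|\le1$, and $\theta K^2=D/2$. So a gain $g$ with $|g|\le K$ changes $\Psi$ by at most
\begin{equation}\label{eq:psi}
q\,(D/2-g).
\end{equation}
By (P2), a safe round does not increase $\Psi$ in expectation. This also holds if the round is interrupted, since then $\Psi$ drops to $0$.

Let $a\le K$ be the charge and $F\in[-a,2\ell]$ the gain that a follow round would have. Both are determined by the earlier rounds. The choice of $p$ gives $(1-p)q=(1-\alpha)p$. There are three cases.

\emph{Case 1: $a\ge\Gamma$.} A safe round lasts at least as long as the follow round, so it raises $\hC(B)-\hC(A)$ by at most $2\ell-a$. By \eqref{eq:psi} and $\alpha a\ge3\ell$, the expected change in $U$ is at most
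\[
p(2\ell-a)+(1-p)q(D/2+a)\le p\,(2\ell+D/2-\alpha a)\le0.
\]

\emph{Case 2: $a<\Gamma$, and the round becomes due by the end of the sequence.} Both kinds of round end at the same time. A safe round with gain $Y$ therefore raises $\hC(B)-\hC(A)$ by $F-Y$, and $\E Y\ge D$. Since $\alpha F\le D/2$, the expected change in $U$ is at most
\[
p(F-D)+(1-p)q(D/2-F)\le p\,(\alpha F-D/2)\le0.
\]

\emph{Case 3: $a<\Gamma$, and the sequence ends before the round is due.} Both kinds of round are interrupted. The expected change in $U$ is at most $2\ell p-q/\theta$. This is nonpositive because $p\le2q$ and $4\ell\theta\le1$.

Every completed round raises $\Lambda+\hC(A)$ by at least $D$, so the number of rounds is bounded. Summing over the rounds and using (P4) gives
\[
\E C(B)-C(A)\le q(b)/\theta\le\gamma e^{-\theta b}\le\gamma e^{-b/\gamma},
\]
where we used $\theta(K+D)\le1$ and $\gamma\ge1/\theta$. \qed
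\end{proof}

\subsection{Proof of Theorem~\ref{thm:mts}(a)}
Recall that $\Sigma$ grows by $\ell/2=96D$ in a completed phase.

\begin{lemma}\label{lem:pair}
Let $0\le\delta\le1/2$, and start a phase at any level.
\begin{enumerate}
\item[(i)] Under $\WF(\delta)$, the balance never falls more than $200\delta D$ below its starting value, and the charge in the phase is at most $2\ell-2D$.
\item[(ii)] If the phase is completed, the gains $g_0$ of $\WF(0)$ and $g_1$ of $\WF(\delta)$ satisfy $g_0+g_1\ge24\delta D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider any part of a run of $\WF(\delta)$, from level $s$ at time $t_0$ to level $z$ at time $t_1$. Let $S$ be its service cost and $M$ its switch cost. Put $\Delta=w_{t_0}(s)-w_{t_1}(z)$, so that $\Delta\le D$.

While the run rests at a level $x$, we have $w_t(x)<w_t(y)+d(y,x)$ for all $y\ne x$. The minimum in \eqref{eq:wf} is then attained at $y=x$, so $w_t(x)$ grows at exactly the rate at which service cost accrues. A jump lowers the work function at the occupied level by between $1-\delta$ and $1$ times the length of the jump. These drops sum to $S+\Delta$, so
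\begin{equation}\label{eq:drop}
(1-\delta)M\le S+\Delta\le M.
\end{equation}
The charge equals $S+M-\Delta$. Hence
\begin{equation}\label{eq:charge}
\text{charge}\le2S+\delta M,\qquad \delta M\le2\delta(S+D).
\end{equation}
The service cost $S$ is at most the growth of $\Sigma$, which is at most $96D$. So the allowance covers the term $2S$, and $\delta M\le194\delta D$. This proves (i).

For (ii), use subscript $0$ for $\WF(0)$ and subscript $1$ for $\WF(\delta)$. Cut the phase into open intervals at the jump times of either run. Call an interval \emph{shared} if both runs occupy the same level in it. Removing the shared intervals leaves finitely many closed intervals, possibly single points, which contain all the jumps. Call these \emph{splits}.

Let $S^*$ be the service cost that each run pays in shared intervals, and put $V=96D-S^*$. Let $S_i'$ be the service cost of run $i$ in splits, and let $M_1$ be the total switch cost of run $1$. In a split the runs occupy different levels, except at finitely many instants. Their service costs there count the growth of different terms of $\Sigma$, so $S_0'+S_1'\le V$. By \eqref{eq:charge},
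\begin{equation}\label{eq:gains}
g_0+g_1\ge2(V-S_0')+2(V-S_1')-\delta M_1\ge2V-\delta M_1.
\end{equation}

Consider a split $[t_0,t_1]$ that contains neither endpoint of the phase. Both runs enter it at a common level $s$ and leave it at a common level $z$, so they have the same $\Delta$. Let $h_i$ and $m_i$ be their service and switch costs in this split. Run $1$ rests at $s$ just before $t_0$. By continuity and monotonicity of the work function,
\[
\Delta\le w_{t_0}(s)-w_{t_0}(z)\le(1-\delta)d(s,z)\le(1-\delta)m_0=(1-\delta)(h_0+\Delta),
\]
where the equality is \eqref{eq:drop} for $\WF(0)$. Thus $\delta\Delta\le(1-\delta)h_0$. Applying \eqref{eq:drop} to run $1$ gives
\[
\delta m_1\le\frac{\delta}{1-\delta}(h_1+\Delta)\le h_1+h_0.
\]
At most two splits contain an endpoint of the phase. For each of them, \eqref{eq:charge} gives $\delta m_1\le h_1+2\delta D$. Summing over all splits,
\begin{equation}\label{eq:M}
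\delta M_1\le V+4\delta D.
\end{equation}

Finally, every value $w_t(x)$ is within $D$ of $\Sigma_t/n$. Over the whole phase, run $1$ therefore has $\Delta\ge-96D/n-2D\ge-50D$. By \eqref{eq:drop}, $M_1\ge S^*-50D=46D-V$. With \eqref{eq:M} this yields $(1+\delta)V\ge42\delta D$, so $V\ge28\delta D$. Now \eqref{eq:gains} and \eqref{eq:M} give $g_0+g_1\ge V-4\delta D\ge24\delta D$. \qed
\end{proof}

\begin{lemma}\label{lem:rec}
A recovery that starts with balance $z_0\in[D,K+D)$ satisfies (P3), with $R$ as in \eqref{eq:R}.
\end{lemma}

\begin{proof}
Before each bet, $Z<z_0+3D\le2K$, so the size $\delta=Z/(4K)$ is at most $1/2$. Put $u=D/(4K)$, which is less than $10^{-6}$. By Lemma~\ref{lem:pair}(i), the balance stays at least $(1-200u)Z>0$ during the bet.

Suppose that the phase is completed. The two possible new balances are each at least $(1-200u)Z$. By Lemma~\ref{lem:pair}(ii), their sum is at least $(2+24u)Z$. Their product is therefore at least
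\[
(1-200u)(1+224u)Z^2\ge(1+12u)Z^2.
\]
So each completed bet raises $\ln Z$ by at least $\frac12\ln(1+3D/K)$ in conditional expectation.

Whether the next phase will be completed does not depend on its coin. Hence the number $N$ of completed bets is a bounded stopping time. After $N$ bets, the balance is at most $z_0+3D+\ell\le196z_0$. Optional stopping gives $\E N\le2\ln196/\ln(1+3D/K)$.

There are at most $N+1$ bets, and rejoining $A$ has charge at most $2D$. By Lemma~\ref{lem:pair}(i), the expected charge is at most $2\ell(\E N+1)\le R$. A completed recovery gains at least $3D-2D=D$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:mts}(a)]
Property (P1) holds because $\Lambda$ is continuous and the charge to $A$ jumps by at most $2D$. By Lemma~\ref{lem:pair} with $\delta=1/2$, a safe round has charge at most $2\ell$. If it is completed, its expected gain is at least $6D-2D\ge D$. This is (P2). Since $b\ge D$, Lemma~\ref{lem:rec} gives (P3). After rejoining, $A$ and $B$ are at the same level, so the work function terms in their charges cancel. This gives (P4).

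All of $\ell$, $K$, $R$ and $1/\theta$ are absolute multiples of $D$. Lemma~\ref{lem:rounds}, averaged over the coins of $A$, therefore gives the bound on $\E C(B)$ with $c=\gamma/D$.

For the sure bound, note that $\Sigma_T\le n\,\OPT+(n-1)D$ and that every value of $w_T$ is at least $\OPT$. Since $Z_T\ge0$,
\[
C(B)\le b+2\Sigma_T-\OPT\le(2n-1)\OPT+2(n-1)D+b.
\]
Passing from the continuous path to the actual policy does not increase the cost. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:mts}(b)}
\begin{proof}
Repeat the task that costs $D/2$ at level $r_0$ and $0$ at the other level. Then $\OPT\le D$. Let $p_t$ be the probability that $B$ has switched by slot $t$, and let $N=\lfloor7+2b/D\rfloor$. Staying at $r_0$ for $N$ slots costs more than $3D+b$, so $p_N=1$. On the first $t$ slots,
\[
\E C(B)-C(A)\ge Dp_t-\frac D2\sum_{s\le t}p_s=\frac D2\Big(p_t-\sum_{s<t}p_s\Big).
\]
If the left side were less than $2^{-N}D$ for every $t\le N$, induction would give $p_t<2^{t-N}$. This contradicts $p_N=1$. \qed
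\end{proof}

\subsection{Proof of Corollary~\ref{cor:convex}}
\begin{proof}
For $i=1,\dots,m$, let $\sigma_{t,i}=f_t(i)-f_t(i-1)$. Define system $i$ to have levels $0$ and $1$ at distance $W$, with task costs $(-\sigma_{t,i})^+$ and $(\sigma_{t,i})^+$ respectively. Represent level $r$ by placing systems $1,\dots,r$ at $1$ and the others at $0$. By convexity, the cost of any sequence of levels equals $\mu=\sum_t\min_rf_t(r)$ plus the sum of its costs in the $m$ systems. In particular, $\OPT\ge\mu+\sum_i\OPT_i$.

The policy $A$ induces an online policy $A_i$ in system $i$, with the original request as side information. Apply Theorem~\ref{thm:mts}(a) to $A_i$, with $b$ so large that the expected loss is at most $\varepsilon/m$, and call the result $B_i$. Let the level of $B$ be the number of policies $B_i$ that are at $1$. Since $\sigma_{t,i}$ is nondecreasing in $i$, moving all the ones to the first positions does not increase the task cost. It does not increase the switch cost either. So $C(B)\le\mu+\sum_iC(B_i)$. Both claims follow by summing over $i$, as $\mu\ge0$. \qed
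\end{proof}

\subsection{Proof of Theorem~\ref{thm:bounded}}
\begin{proof}
Any policy pays at most $2D$ per slot, so $\Lambda$ grows by at most $4D$ per slot. This gives (P1). In each slot, $B$ pays the same as the policy that it copies, except for at most $D$ extra just after it changes between $A$ and $G$. The fees cover this extra cost. Hence $C(B)\le\hC(B)$, which gives (P4).

In a safe round, $G$ pays at most $\ell+4D$, so the charge is at most $\ell+6D\le2\ell$. In a completed safe round, $G$ pays at least $\ell/2=3D/\eta$, so the gain is at least $3D-2D=D$. Between the two fees the balance does not decrease. The entry fee is either waived or paid from a balance of at least $D$. This proves (P2) and (P3).

Lemma~\ref{lem:rounds} now gives both claims. Here $K=O(D/\eta^2)$, $1/\theta=O(D/\eta^4)$ and $R=O(D/\eta)$, so $\gamma=O(D/\eta^5)$. \qed
\end{proof}

\subsection{Proof of Corollary~\ref{cor:ge}}
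\begin{proof}
By Remark~\ref{rem:two} and Theorem~\ref{thm:bounded} with $b=0$, it suffices to construct a policy $A$ with regret $O(\sqrt{T\log T})$. We use \cite[Theorem 2.1]{DM}. For $k$ experts with losses in $[0,1]$ fixed in advance, unit switch cost and horizon $N$, it gives an algorithm whose expected regret, including switch costs, is $O(\sqrt{N\log(kN)})$ on every time interval.

Divide time into epochs of lengths $N=2,4,8,\dots$. Given the past requests, those of an epoch form a Gilbert--Elliott process. It has five parameters: two rates, two transition probabilities and the initial probability of the high state. Consider the $N^{O(1)}$ processes whose parameters are multiples of $N^{-2}$ and whose rates are at most $N$. Once $N$ exceeds the true rates, a slot-by-slot coupling shows that one of them is within total variation distance $O(1/N)$ of the true conditional law of the epoch.

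For each of these processes, take an optimal online policy for $N$ slots. Its expected cost on every prefix is within $D$ of optimal for that prefix. Otherwise it could be improved by running a better policy on the prefix and then rejoining it. An epoch costs at most $2DN$, so one of these policies has conditional regret $O(D)$ on every prefix under the true law.

Let $A$ run the experts algorithm on these policies, with their costs divided by $2D$ as losses. The level at which an epoch starts affects its cost by at most $D$. Summing the regrets $O(D\sqrt{N\log N})$ over the epochs gives the claim. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:det}}
\begin{proof}
Let $a$ and $g$ be the costs of $A$ and $G$ in a follow round. Then $a+g\le8D/\eta+4D\le2\ell$, so the balance stays at least $D$ in such a round. Safe rounds behave as in the proof of Theorem~\ref{thm:bounded}. Hence $Z\ge0$ always, and $C(B)\le(1+\eta)C(G)$.

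Fix $\pi$. The boundaries of the rounds are stopping times of the request process. For each follow round, put
\[
\xi=\big(\E[a-g\mid\text{requests before the round}]-2D\big)^+.
\]
Consider a policy $A'$ that knows $\pi$ and simulates $B$. It copies $G$ during the follow rounds with $\xi>0$, and copies $A$ at all other times. Each such round replaces the cost $a$ by at most $g+2D$. Therefore
\begin{equation}\label{eq:xi}
\E\sum\xi\le\E C(A)-\E C(A')\le\Reg_\pi(A).
\end{equation}

Put $\nu=D/(16\ell^2)$. Let $\Phi=e^{-\nu Z}/\nu$ at the start of each round, and let $\Phi=0$ at the end of the sequence. For a follow round, define $F'=4D-(1+\eta/2)(a-g)$, so that $|F'|\le4\ell$. If the round is completed, its gain is
\[
(1+\eta)g-a=\frac\eta2(a+g)-\Big(1+\frac\eta2\Big)(a-g)\ge F'.
\]
So the new value of $\Phi$ is at most $e^{-\nu(Z+F')}/\nu$, and this is also true for an interrupted round. Using $e^{-x}\le1-x+x^2$ and $Z\ge0$, the conditional expected change in $\Phi$ is at most
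\[
e^{-\nu Z}(D-\E F')=e^{-\nu Z}\Big(\big(1+\tfrac\eta2\big)\E[a-g]-3D\Big)\le\tfrac32\xi.
\]

A safe round starts with $Z<2\ell+D$, and it either gains at least $D$ or is interrupted. It thus lowers $\Phi$ by at least $De^{-\nu(2\ell+2D)}\ge D/2$. Let $N$ be the number of safe rounds. Since $\Phi$ starts at $1/\nu$ and ends at $0$, \eqref{eq:xi} gives
\[
\tfrac D2\,\E N\le1/\nu+\tfrac32\Reg_\pi(A).
\]
Finally, $C(B)\le C(A)+2\ell N$. Substituting $\ell=6D/\eta$ yields
\[
\E C(B)-\E C(A)\le\frac{36}{\eta}\Reg_\pi(A)+\Big(\frac{24}{\eta}\Big)^3D.
\]
Adding $\Reg_\pi(A)$ to both sides completes the proof. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
\begin{proof}
Multiply all costs by $4$. By Remark~\ref{rem:two}, we may restrict attention to $X_t\le\kappa_H$. Give slot $t$ the type $x_t=H$ if $X_t=\kappa_H$, and the type $x_t=L$ otherwise. Put $x_0=L$. A slot of type $L$ costs $0$ at level $L$ and $1$ at level $H$. A slot of type $H$ costs $4$ at level $L$ and $1$ at level $H$. A switch costs $1/2$.

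Call slot $t$ a \emph{repeat} if $x_t=x_{t-1}$, and a \emph{change} otherwise. Suppose that there are $m$ repeats and $h$ slots of type $H$. Choosing $r_t=x_t$ throughout costs $h+(T-m)/2$. Each slot with $r_t\ne x_t$ adds at least $1$ to the task cost and saves at most two switches. Hence $\OPT=h+(T-m)/2$. Since $h\ge(T-m)/2$, we obtain
\begin{equation}\label{eq:A}
T\le\OPT+m,\qquad C(A)=T+\tfrac12\le\OPT+m+\tfrac12.
\end{equation}

For any policy, define $Z_t=3\,\OPT_t-C_t-\frac12\mathbf 1[r_t\ne x_t]$, so that $Z_0=0$. Say that the policy \emph{conforms} in slot $t$ if $r_t=x_{t-1}$, and \emph{deviates} otherwise.
\begin{itemize}
\item[--] If it conforms and the slot is a change, then $Z$ is unchanged. Indeed, $3\,\OPT$ and the subtracted terms both grow by $9/2$ for type $H$, and by $3/2$ for type $L$.
\item[--] If it conforms and the slot is a repeat, then $Z$ grows by $2$ or $0$.
\item[--] If it deviates and the slot is a repeat, then $Z$ falls by at least $1$. Indeed, the task costs $4$ or $1$, while $3\,\OPT$ grows by $3$ or $0$ respectively.
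\end{itemize}
The policy that always conforms thus has $C\le3\,\OPT$. Against any deterministic policy $B$, choose each type so that $x_t\ne r_t$. Then only the first and third cases occur, so
\begin{equation}\label{eq:cruel}
C(B)\ge3\,\OPT+m-\tfrac12.
\end{equation}
Since $\OPT+m\ge T$, no ratio below $3$ is possible.

(a) Suppose that $C(B)\le3\,\OPT+b$ surely, so that $Z\ge-b-1/2$. Suppose also that $\E C(B)-C(A)$ is bounded above. We show that for every integer $j\ge0$ there is a sequence after which $Z\le-j$ with positive probability. This is a contradiction for large $j$.

For $j=0$, take the empty sequence. Given a sequence for $j$, let $E$ be the event that $Z\le-j$ at its end, and extend the sequence by changes only. Suppose that, given $E$, the policy almost surely conforms throughout the extension. Since $C(B)\ge\OPT$ always, every prefix of the extension then has
\[
\E C(B)\ge\OPT+\mathbb P(E)\big(2\,\OPT-\tfrac12\big).
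\]
As $m$ is fixed and $\OPT\to\infty$, this together with \eqref{eq:A} contradicts the bound on $\E C(B)-C(A)$. So there is a slot such that, with positive probability, $E$ holds and the first deviation in the extension occurs in that slot. Turn that slot into a repeat and end the sequence there. The policy chooses its level before it sees the slot, so $Z\le-j-1$ with positive probability.

(b) Let $C(B)\le3(1+\eta)\OPT+b$ on every sequence. Let $\pi$ be concentrated on the sequence of length $T$ used in \eqref{eq:cruel}. An online policy that knows $\pi$ can achieve $\OPT$. By \eqref{eq:cruel}, $m\le3\eta\,\OPT+b+1/2$. By \eqref{eq:A}, it follows that $\OPT\to\infty$ as $T\to\infty$. The same two inequalities give
\[
\Reg_\pi(A)\le3\eta\,\OPT+b+1,\qquad \Reg_\pi(B)\ge2\,\OPT-\tfrac12.
\]
Letting $T\to\infty$ shows that $3\eta\lambda\ge2$. \qed
\end{proof}

\end{document}
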